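# Hiding Knowledge in Simple Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Haret, Mailly and Woltran suggested that the merging operator which recovers a distributed knowledge base can serve as an encryption key. We ask how much knowledge such a key can protect. Our keys combine a monotone function of the Hamming distance with a symmetric aggregation function satisfying composition and decomposition, which covers drastic and Hamming distance with Σ, GMin and GMax. Over an alphabet of $n\ge2$ atoms, one key can hide $q$ consistent bases with at most $k<2^n$ models each, with perfect secrecy, if and only if $q(2k-1)<n$. Below this threshold, profiles of conjunctions of literals suffice, although they may be very large. From the threshold on, every scheme in every fragment has two plaintexts whose ciphertexts are at statistical distance $1-O(n^2/2^n)$, and a linear program tells them apart. We also determine the threshold when new atoms, false in all models of the hidden bases, are available. Hiding an arbitrary contingent base over $n$ atoms then takes exactly $2^n$ atoms in total.

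## Introduction

Belief merging turns a profile $E$ of knowledge bases and a constraint $\mu$ into a single base $\Delta_\mu(E)$. Haret, Mailly and Woltran (2016) reversed this process. They *distribute* a given base $K$ by finding $E$ and $\mu$ in a simple fragment such that $\Delta_\mu(E)\equiv K$. One of their motivations is confidentiality: the operator $\Delta$ plays the part of a key, and they appeal to the complexity of belief change as evidence that it cannot be guessed.

Their theorems concern what the holder of the key can recover. We look at what everyone else learns. Suppose that $E$, $\mu$ and the method of distribution are public, and only $\Delta$ is secret. *How much knowledge can one merging operator hide?*

The operators considered here treat all atoms alike and always prefer smaller distances, so it is not clear that they can hide anything. It turns out that their capacity has an exact value, and that conjunctions of literals already attain it. This contrasts with the theorem of Haret et al. that, under $\Delta^{H,\Sigma}$, merging never leaves that fragment.

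**Related Work.** We know of no earlier analysis of the secrecy of distribution. The closest work in merging is by Liberatore (2015; 2021), who infers weights of sources from a result and studies all results obtainable by varying the weights. He also realizes prescribed distance vectors, using a separate block of atoms for each base and a specially built constraint. Our alphabet is fixed, and our constraint is trivial on the original atoms. In voting theory, Saari (1992) studied how many outcomes one profile can have under different scoring rules.

The geometry behind our threshold is that of neighborly polytopes. The squared polynomial in Lemma 4 is the classical one for cyclic polytopes (see Ziegler 1995). Matschke, Pfeifle and Pilaud (2011), extending topological obstructions of Sanyal (2009), show that the $j$-skeleton of a product of $q$ large simplices can be preserved by a projection to dimension $2j+q+1$, and no lower. For $j=q(k-1)$ this is our number $q(2k-1)+1$. We need the obstruction for only some of those faces, and prove it directly. The quantitative attack uses a face inequality of Kalai (1991). Perfect secrecy and the one-time pad are as in Shannon (1949).

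**Main Contributions.** Let the hidden bases use $n\ge2$ atoms out of an alphabet of $N$ atoms, with the others false in all their models. Put $m=2^n$ and

$$
c(k)=\begin{cases}2k-1&\text{if }1\le k<m/2,\\ m-2&\text{if }m/2\le k\le m-2,\\ m-1&\text{if }k=m-1.\end{cases}
$$

Consider hiding $q$ consistent bases, with at most $k$ models each, under one key in the sense of Definition 1.

- If $q\,c(k)<N$, perfect secrecy is achievable in 1CNF, and hence in 2CNF and Horn (Theorem 6).
- If $q\,c(k)\ge N$, no fragment allows perfect secrecy, or even arbitrarily small leakage (Theorem 7).
- If moreover $N\le m$, every scheme has leakage at least $1-N(N+2)/(m-N+1)$. The attack solves a linear program and does not search for the operator (Theorem 9).

## Background

**Fragments of Propositional Logic.** The alphabet $\mathcal U$ has $N$ atoms, and an interpretation is the set of atoms it makes true. The fragment 1CNF consists of conjunctions of literals, including $\top$. It is contained in 2CNF and in Horn. A profile is a non-empty finite tuple of consistent bases.

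We fix $V\subseteq\mathcal U$ with $|V|=n\ge2$, and write $W=2^V$ and $m=|W|$. Atoms outside $V$ are *new*. As in the constructions of Haret et al., they are false in the models of the base to be distributed. The conjunction $\mu_V$ of their negations has model set $W$.

Every function on $W$, or on $2^{\mathcal U}$, is a unique multilinear polynomial in the atoms. Its *degree* is the degree of that polynomial.

**Merging Operators.** Let $H(\omega,\omega')=|\omega\triangle\omega'|$. A *counting distance* (Creignou et al. 2014) has the form $d=g\circ H$, where $g$ is non-decreasing and $g(0)=0<g(1)$. Drastic and Hamming distance are examples. The distance to a base $B$ is the least distance to a model of $B$, so $d(\omega,B)=g(H(\omega,B))$.

An aggregation function $\otimes$ maps tuples of non-negative numbers to non-negative numbers. It is monotone, vanishes exactly on zero tuples, and satisfies $\otimes(x)=x$. We call it *regular* if it is symmetric and, for tuples $\bar x,\bar y$ of equal length and every $z$,

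$$
\otimes(\bar x)\le\otimes(\bar y)\iff\otimes(\bar x,z)\le\otimes(\bar y,z).
$$

The two implications are the composition and decomposition conditions of Konieczny, Lang and Marquis (2004). The functions Σ, GMin and GMax are regular.

For $E=(B_1,\dots,B_p)$, the models of $\Delta^{d,\otimes}_\mu(E)$ are the models $\omega$ of $\mu$ that minimize $\otimes(d(\omega,B_1),\dots,d(\omega,B_p))$.

**Definition 1.** A *key* is an operator $\Delta^{d,\otimes}$ in which $d$ is a counting distance and $\otimes$ is regular.

## Main Concepts and General Results

Fix $q\ge1$ and $1\le k\le m-1$. We identify a base to be hidden with its set of models, and let $\mathcal K_k$ be the family of non-empty subsets of $W$ with at most $k$ elements. Thus $\mathcal K_{m-1}$ consists of all contingent bases over $V$. A *plaintext* is a tuple $(K_1,\dots,K_q)\in\mathcal K_k^q$.

**Definition 2.** A *$(q,k)$-scheme* in a fragment $\mathcal L'$ draws a random key $\Delta$, independently of the plaintext. From $\Delta$ and the plaintext it produces a random *ciphertext*

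$$((E_1,\mu_1),\dots,(E_q,\mu_q))$$

of $\mathcal L'$-profiles and $\mathcal L'$-constraints, such that $\Delta_{\mu_i}(E_i)\equiv K_i$ for all $i$.

The *leakage* of the scheme is the largest total variation distance between the ciphertext distributions of two plaintexts. The scheme is *perfectly secret* if its leakage is $0$.

**Example 1.** Let $\mathcal U=V=\{a,b\}$. Let $E$ contain 5 copies of $a$, 10 of $b$, 4 of $\neg a\wedge b$, 7 of $a\wedge\neg b$ and 9 of $\neg a\wedge\neg b$. We aggregate by Σ, fix $g(1)=10$ and vary $g(2)$. The total distances are:

| | $g(2)=20$ | $g(2)=17$ | $g(2)=16$ | $g(2)=10$ |
|---|---|---|---|---|
| $\emptyset$ | **260** | 260 | 260 | 260 |
| $\{a\}$ | 270 | **258** | 254 | 230 |
| $\{b\}$ | 280 | 259 | **252** | 210 |
| $\{a,b\}$ | 290 | 263 | 254 | **200** |

Up to scaling, the first column is Hamming distance and the last is drastic distance. Draw one of the four keys uniformly, and let $\omega$ be the interpretation it selects. To hide the base with sole model $\omega'$, publish $E$ with the polarity of the atoms in $\omega\triangle\omega'$ reversed. This set of atoms is uniformly distributed for every $\omega'$. We thus have a perfectly secret $(1,1)$-scheme. ⋄

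Our analysis describes a profile by its binomial moments

$$
h_j(\omega,E)=\sum_{B\in E}\binom{H(\omega,B)}{j},\qquad h=(h_1,\dots,h_N).
$$

The operator $\Delta^{H,\Sigma}$ reads only $h_1$. A cancellation argument in the style of Scott (1964) shows that, on finitely many profiles, every key reads one linear combination of the moments.

**Proposition 1.** For every key and all profiles $E_1,\dots,E_q$, there is $\gamma\in\mathbb R^N$ with $\gamma_1=1$ such that, for each $E_i$, the key orders interpretations exactly as $\gamma\cdot h(\cdot,E_i)$ does.

*Proof.* For multisets $A,A'$ of equal size over $\{0,\dots,N\}$, write $A\preceq A'$ if $\otimes(g(A))\le\otimes(g(A'))$. By regularity and transitivity, such comparisons can be added by multiset union. The sum is strict if some summand is strict.

List all comparisons that hold between the multisets of Hamming distances of two interpretations to the same $E_i$. Add the strict comparison $\{0\}\prec\{1\}$. We seek $\hat g:\{0,\dots,N\}\to\mathbb R$ with $\sum_{t\in A}\hat g(t)\le\sum_{t\in A'}\hat g(t)$ for each listed comparison, strictly for the strict ones.

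If there were no solution, Motzkin's transposition theorem would give a non-negative integer combination of the comparisons, involving a strict one, whose two sides are the same multiset. That multiset would be strictly below itself. Hence $\hat g$ exists.

Compared multisets have equal sizes, so we can normalize to $\hat g(0)=0$ and $\hat g(1)=1$. Expanding $\hat g(t)=\sum_{j=1}^N\gamma_j\binom tj$ gives $\gamma$. ∎

## Secrecy and Specific Fragments

We first construct perfectly secret schemes in 1CNF. We then show that no fragment does better.

### The 1CNF Fragment

For a conjunction of literals $B$, the function $H(\cdot,B)$ has degree at most 1. Hence $h_j(\cdot,E)$ has degree at most $j$ for every 1CNF-profile $E$. Up to constants and a common scale, this is the only restriction on the moments.

**Lemma 2.** Let $f_1,\dots,f_N:2^{\mathcal U}\to\mathbb Q$ satisfy $\deg f_j\le j$. There are a 1CNF-profile $E$ and a rational $\rho>0$ such that $h_j(\cdot,E)-\rho f_j$ is constant for every $j$.

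*Proof.* Call a tuple $(f_1,\dots,f_N)$ *realizable* if the conclusion holds for it. Realizable tuples are closed under adding constants and under positive rational multiples. They are also closed under sums, since we can repeat two profiles until their scales agree and then concatenate them. The profile $(a,\neg a)$ realizes the zero tuple.

It therefore suffices to treat tuples that vanish outside one position $j$. We use induction on $j$.

Let $B$ be a conjunction of $j$ literals over distinct atoms. The moment $h_i(\cdot,(B))$ is zero for $i>j$. For $i=j$ it is the indicator of the subcube on which all literals of $B$ are false. For $i<j$ it has degree at most $i$, so it can be cancelled using the induction hypothesis.

Thus the indicator of any subcube fixing $j$ atoms is realizable in position $j$. So is its negative, because the $2^j$ indicators for the same atoms sum to 1. These indicators span the functions of degree at most $j$. ∎

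Next we let the key supply the coefficients of a linear combination of such functions.

**Lemma 3.** Let $2\le J\le N$ and let $Z\subseteq\mathbb Q^{J-1}$ be finite. There are counting distances $d_u$ for $u\in Z$, all of them metrics, with the following property. For all $F_1,\dots,F_J:W\to\mathbb Q$ with $\deg F_j\le j$, there is a 1CNF-profile $E$ such that

$$
\mathit{Mod}\big(\Delta^{d_u,\Sigma}_{\mu_V}(E)\big)=\operatorname*{argmin}_W\Big(F_J+\sum_{j<J}u_jF_j\Big)\quad\text{for every }u\in Z.
$$

*Proof.* Put $\gamma_1=1+1/(N+1)$ and $\gamma_j=(-1)^{j-1}$ for $j\ge2$. Then $\sum_{j=1}^N\gamma_j\binom tj=1+t/(N+1)$ for $1\le t\le N$. Define

$$
g_u(t)=\sum_{j=1}^N\gamma_j\binom tj+\eta\sum_{j=1}^{J-1}u_j\binom tj .
$$

For a small enough rational $\eta>0$, every $u\in Z$ satisfies $g_u(0)=0$ and $1<g_u(1)<\dots<g_u(N)<2$. Hence $d_u=g_u\circ H$ is a counting distance and a metric.

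Regard the $F_j$ as polynomials over $\mathcal U$. Apply Lemma 2 with $f_j=F_j$ for $j<J$, with $f_j=0$ for $j>J$, and with

$$
f_J=\frac1{\gamma_J}\Big(\eta F_J-\sum_{j<J}\gamma_jF_j\Big).
$$

Up to a constant, $\sum_{B\in E}d_u(\cdot,B)$ equals $\rho\eta\,(F_J+\sum_{j<J}u_jF_j)$. ∎

The next lemma shows that $c(k)$ coefficients are enough to select any member of $\mathcal K_k$. Its part (b) is what will make the secrecy perfect.

**Lemma 4.** Let $c=c(k)$. For each $K\in\mathcal K_k$ there are $f_1,\dots,f_{c+1}:W\to\mathbb Q$ with $\deg f_j\le j$ such that:

(a) every $K'\in\mathcal K_k$ equals $\operatorname{argmin}_W(f_{c+1}+\sum_{j\le c}x_jf_j)$ for some $x\in\mathbb Q^c$;

(b) $f_c$ is non-negative and vanishes on $K$.

*Proof.* *Case 1: $k<m/2$, so $c=2k-1$.* Write $K=\{\omega_1,\dots,\omega_k\}$, allowing repetitions, and $V=\{a_1,\dots,a_n\}$. The function $\ell(\omega)=\sum_{a_i\in\omega\triangle\omega_1}2^i$ is injective, non-negative and of degree 1, and $\ell(\omega_1)=0$. Put

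$$
f_c=\ell\prod_{i=2}^k(\ell-\ell(\omega_i))^2,\qquad f_j=\ell^j\quad(j\ne c).
$$

Then (b) holds. Each $f_j$ is a monic polynomial of degree $j$ in $\ell$. So every monic rational polynomial of degree $2k$ in $\ell$ has the form in (a), up to a constant. For $K'=\{\omega'_1,\dots,\omega'_k\}$, take $\prod_i(\ell-\ell(\omega'_i))^2$.

For the remaining cases, choose $\alpha\in W\setminus K$, and let $y_a(\omega)\in\{0,1\}$ indicate whether $a\in\omega\triangle\alpha$. List the multilinear monomials in the $y_a$, $a\in V$, of degrees $1$ to $n-1$ as $\pi_0,\dots,\pi_{m-3}$, in order of degree. Together with 1, they form a basis of the functions of degree less than $n$. Since $n\ge2$, we have $\deg\pi_j\le j$ for $j\ge1$, and $n\le m-2$. We write $\mathbf 1_\omega$ for the indicator of $\{\omega\}$.

*Case 2: $m/2\le k\le m-2$, so $c=m-2$.* Choose $\beta\in W\setminus K$ with $\beta\ne\alpha$. Let $\Phi(f)=\sum_{\omega\in W}(f(\omega)-f(\alpha))$, and note that $\Phi(\pi_0)>0$. Put

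$$
f_j=\pi_j-\frac{\Phi(\pi_j)}{\Phi(\pi_0)}\pi_0\quad(1\le j<c),\qquad f_c=\mathbf 1_\alpha+(m-1)\mathbf 1_\beta,\qquad f_{c+1}=\pi_0 .
$$

Then (b) holds. The coefficient of the top monomial in $f_c$ is $\pm1\pm(m-1)\ne0$. Hence $1,f_1,\dots,f_{c+1}$ is a basis of all functions on $W$. The functional $\Phi$ vanishes on every element of this basis except $f_{c+1}$.

Given $K'$, take a rational function $f$ whose set of minimizers is $K'$. By raising its value at a point outside $K'\cup\{\alpha\}$, we can ensure $\Phi(f)>0$. Its coefficient on $f_{c+1}$ is then positive, and rescaling gives (a).

*Case 3: $k=m-1$, so $c=m-1$.* Put $f_j=\pi_{j-1}$ for $j<c$, $f_c=\mathbf 1_\alpha$ and $f_{c+1}=0$. Then (b) holds. Since $1,f_1,\dots,f_c$ span all functions on $W$, so does (a). ∎

We would now like to mask the vector $x$ by publishing $z=u-x$, where $u$ belongs to the key. This alone is never perfectly secret, since no probability distribution on a lattice is invariant under a non-zero translation. However, part (b) gives a whole ray of vectors $x$ that select $K$. Moving probability along such rays removes the error entirely.

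**Lemma 5.** Let $\mathcal K$ and $\mathcal T$ be finite non-empty sets. For $\tau\in\mathcal T$ and $K\in\mathcal K$, let $x_{\tau,K}\in X_{\tau,K}\subseteq\mathbb Z^c$. Suppose that for each $K$ and each non-zero $e\in\{-1,0,1\}^c$, some $\tau$ satisfies

$$x_{\tau,K}+te\in X_{\tau,K}\quad\text{for all }t\in\mathbb N.$$

Then for each $K$ there is a finitely supported random triple $(\tau,z,u)\in\mathcal T\times\mathbb Z^c\times\mathbb Z^c$ with $u-z\in X_{\tau,K}$, such that neither the law of $(\tau,z)$ nor the law of $u$ depends on $K$.

*Proof.* Let $T=|\mathcal T|$ and $Q_r=[-r,r]^c\cap\mathbb Z^c$. Let the integer $L\ge1$ bound all $\|x_{\tau,K}\|_\infty$, and let $M\ge2L$ be a large integer. The pair $(\tau,z)$ will be uniform on $\mathcal T\times Q_{4M}$.

Fix $K$, and give each pair one unit of mass. We must spread this unit over $z+X_{\tau,K}$ in such a way that the total mass at each point does not depend on $K$.

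*Initial placement.* Put the unit of $(\tau,z)$ at $z+x_{\tau,K}$, and let $\nu$ be the resulting mass function. Then $\nu\le T$ everywhere, $\nu=T$ on $Q_{4M-L}$, and $\nu=0$ outside $Q_{4M+L}$. The deficit

$$\delta=T\mathbf 1_{Q_{4M+L}}-\nu$$

takes values in $[0,T]$ and is supported on the shell $Q_{4M+L}\setminus Q_{4M-L}$. Its total $\Theta=T(|Q_{4M+L}|-|Q_{4M}|)$ does not depend on $K$.

Each $y\in Q_{4M-L}$ holds one unit for every $\tau$. By hypothesis, for each non-zero $e\in\{-1,0,1\}^c$, one of these units may be moved, wholly or in parts, to points $y+te$ with $t\in\mathbb N$.

*Paths.* Define a random sequence $p_0,\dots,p_{c+1}$ as follows.

1. Draw $p_0$ with law $\delta/\Theta$. Let $\sigma\in\{-1,1\}^c$ be its sign vector, counting zero as positive.
2. Put $p_1=p_0-t\sigma$, with $t$ uniform in $\{M+1,\dots,2M\}$.
3. For $j=1,\dots,c$, obtain $p_{j+1}$ from $p_j$ by replacing coordinate $j$ with an independent uniform integer in $[-M,M]$.

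The points $p_1,\dots,p_{c+1}$ lie in $Q_{3M+L}\subseteq Q_{4M-L}$, and $p_{c+1}$ is uniform on $Q_M$. Put $w_j(y)=\Theta\Pr[p_j=y]$, so that $w_0=\delta$.

If $y+t\sigma$ has sign vector $\sigma$, its supremum norm is $t+\max_i\sigma_iy_i$. For fixed $y$ and $\sigma$, such a point therefore lies in the shell for at most $2L$ values of $t$. Hence

$$w_1(y)\le 2^c\cdot 2L\cdot T/M .$$

Replacing a coordinate increases the maximum of $w_j$ by a factor of at most $(8M+1)/(2M+1)<4$. So for $M$ large in terms of $c$, $L$ and $T$, we have $\sum_{j=1}^{c+1}w_j(y)\le1$ for every $y$.

*Correction.* For each $j=1,\dots,c+1$ and all $y\ne y'$, move mass $\Theta\Pr[p_j=y,\ p_{j-1}=y']$ from $y$ to $y'$. When this amount is positive, $y'-y$ is a positive integer multiple of a sign vector or of a signed unit vector. We take the mass from a unit initially placed at $y$ that may move in that direction. The total taken from $y$ is at most 1, so no unit is overdrawn and no mass moves twice.

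The new mass function is

$$
\nu+\sum_{j=1}^{c+1}(w_{j-1}-w_j)=\nu+\delta-w_{c+1}=T\mathbf 1_{Q_{4M+L}}-\frac{\Theta}{|Q_M|}\mathbf 1_{Q_M},
$$

which does not depend on $K$. Given $(\tau,z)$, draw $u$ according to the final placement of its unit. ∎

These lemmas combine into the positive half of our result.

**Theorem 6.** If $q\,c(k)<N$, there is a perfectly secret $(q,k)$-scheme in 1CNF. It uses finitely many keys, all of the form $\Delta^{d,\Sigma}$ with $d$ a metric, and all its constraints are $\mu_V$.

*Proof.* Let $c=c(k)$. Choose a basis $b_1,\dots,b_c$ of $\mathbb Q^c$ whose last coordinates are $1,2,\dots,2^{c-1}$. For every non-zero $e\in\{-1,0,1\}^c$, the vector $v=\sum_je_jb_j$ then has $v_c\ne0$.

Let $\mathcal T$ consist of the pairs $\tau=(K,e)$ with $K\in\mathcal K_k$ and $e$ as above. For such a pair, take the functions $f_j$ that Lemma 4 gives for $K$, and put

$$
f^\tau_c=\frac1{v_c}\Big(f_c-\sum_{j<c}v_jf_j\Big),\qquad f^\tau_j=f_j\quad(j\ne c).
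$$

This preserves the degree bounds and the span of the first $c$ functions. By Lemma 4(a), the set

$$
X_{\tau,K'}=\Big\{x\in\mathbb Q^c:\ \operatorname*{argmin}_W\Big(f^\tau_{c+1}+\sum_{j\le c}x_jf^\tau_j\Big)=K'\Big\}
$$

is non-empty for every $K'\in\mathcal K_k$. Moreover, $\sum_{j\le c}v_jf^\tau_j=f_c$ is non-negative and vanishes on $K$. Hence $X_{\tau,K}+tv\subseteq X_{\tau,K}$ for all rational $t\ge0$.

Pick one point in each $X_{\tau,K'}$. For a suitable integer $D\ge1$, all these points lie in the lattice generated by $b_1/D,\dots,b_c/D$. Identifying this lattice with $\mathbb Z^c$, we can apply Lemma 5 to the lattice points of the sets $X_{\tau,K'}$. We read the resulting triples in the original coordinates, and let $\kappa$ be the common law of $u$.

*The key.* Draw $u^1,\dots,u^q$ independently from $\kappa$, and let $u\in\mathbb Q^{qc}$ be their concatenation. Apply Lemma 3 with $J=qc+1\le N$ and with $Z$ the set of possible values of $u$. The key is $\Delta^{d_u,\Sigma}$.

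*The ciphertext.* To hide $K_i$, draw $(\tau,z)$ from the triple for $K_i$, conditioned on its last component being $u^i$. Put

$$
F_{(i-1)c+j}=f^\tau_j\quad(1\le j\le c),\qquad F_J=f^\tau_{c+1}-\sum_{j\le c}z_jf^\tau_j,
$$

and set the remaining functions to zero. The degree bounds of Lemma 3 hold. Let $E_i$ be a profile given by that lemma, fixed in advance for each $(i,\tau,z)$.

Merging $E_i$ under $\mu_V$ with the key minimizes $f^\tau_{c+1}+\sum_j(u^i_j-z_j)f^\tau_j$ on $W$. Since $u^i-z\in X_{\tau,K_i}$, the result is $K_i$.

The ciphertext is a function of the $q$ pairs $(\tau,z)$. These pairs are independent, and their laws do not depend on the plaintext. Hence the leakage is $0$. ∎

### Arbitrary Fragments

From here on, bases and constraints may be arbitrary formulas. An observer can test a guess about the plaintext without knowing the key or the scheme.

**Definition 3.** Fix $P\subseteq W$ and a ciphertext. A tuple $(K_1,\dots,K_{q'})$ of non-empty subsets of $P$, with $q'\le q$, is *compatible* if there is $\gamma\in\mathbb R^N$ with $\gamma_1=1$ such that

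$$
K_i=\operatorname*{argmin}_{P\cap\mathit{Mod}(\mu_i)}\ \gamma\cdot h(\cdot,E_i)\quad\text{for all }i\le q'.
$$

By Proposition 1, the first $q'$ entries of the true plaintext form a compatible tuple whenever they are subsets of $P$.

**Theorem 7.** If $q\,c(k)\ge N$, every $(q,k)$-scheme, in any fragment, has leakage at least $2^{-q(c(k)+2)}$.

*Proof.* Let $c=c(k)$. Fix $P\subseteq W$ of size $r$, where $r=c+2$ if $k\le m-2$, and $r=c+1=m$ if $k=m-1$.

We claim that for every ciphertext, some plaintext consisting of subsets of $P$ is incompatible. This is clear if some $\mu_i$ excludes a point of $P$, so assume that none does.

Let $\Lambda$ be the space of tuples $\lambda=(\lambda_1,\dots,\lambda_q)$ of functions $P\to\mathbb R$ satisfying

$$
\sum_\omega\lambda_i(\omega)=0\quad(1\le i\le q),\qquad\sum_{i,\omega}\lambda_i(\omega)\,h_j(\omega,E_i)=0\quad(2\le j\le N).
$$

Then $\dim\Lambda\ge q(r-1)-N+1$. We look for a non-zero $\lambda\in\Lambda$ in which each $\lambda_i$ has at most $k$ positive and at most $k$ negative entries.

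If $k=m-1$, then $\dim\Lambda\ge1$. Any non-zero element will do, since each $\lambda_i$ sums to zero.

If $k\le m-2$, then $\dim\Lambda\ge q+1$. Map $\lambda$ to the vector of the medians of $\lambda_1,\dots,\lambda_q$, taking the mean of the two middle entries when $r$ is even. This map to $\mathbb R^q$ is continuous and odd. By the Borsuk–Ulam theorem, it has a zero on the unit sphere of $\Lambda$. There each $\lambda_i$ has at most $\lfloor r/2\rfloor\le k$ entries of either sign.

Replacing $\lambda$ by $-\lambda$ if necessary, assume $\sum_{i,\omega}\lambda_i(\omega)h_1(\omega,E_i)\le0$. Let $K_i=\{\omega:\lambda_i(\omega)<0\}$ if $\lambda_i\ne0$, and let $K_i$ be any singleton in $P$ otherwise. This defines a plaintext.

Suppose it is compatible, with witness $\gamma$ and minimum values $t_1,\dots,t_q$. Then

$$
\sum_{i,\omega}\lambda_i(\omega)\big(\gamma\cdot h(\omega,E_i)-t_i\big)=\sum_{i,\omega}\lambda_i(\omega)\,h_1(\omega,E_i)\le0 .
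$$

On the left, terms with $\lambda_i(\omega)<0$ vanish, and terms with $\lambda_i(\omega)>0$ are positive. At least one term is of the second kind. This contradiction proves the claim.

Now encrypt any fixed plaintext. At most $2^{qr}$ plaintexts consist of subsets of $P$, so one of them is incompatible with probability at least $2^{-qr}$. When that plaintext is itself encrypted, the same event has probability $0$. ∎

When $m$ is large compared with $N^2$, almost all wrong guesses can be rejected. To show this we count faces of a polytope. For a family $\mathcal F$ of $s$-element sets, let $\partial\mathcal F$ be the family of $(s-1)$-element subsets of its members. We use the following known result.

> If $\mathcal F$ is a family of $s$-vertex faces of a simplicial polytope of dimension $2s-1$, then $|\mathcal F|\le(s+1)\,|\partial\mathcal F|$.

This is the polytopal case of the Grünbaum–Kalai–Sarkaria inequality. Kalai (1991) derived it from the hard Lefschetz property, which holds for simplicial polytopes (Stanley 1980). See also Adiprasito (2018, Sections 1.6 and 4.6). Since a scheme may produce degenerate point sets, we need a small extension.

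**Lemma 8.** Let $(v_a)_{a\in A}$ be a finite family of points, not necessarily distinct, in an affine space of dimension at most $2s-1$. Let $\mathcal F$ be a family of $s$-element subsets of $A$, each of the form $\{a:\psi(v_a)=0\}$ for an affine function $\psi$ that is non-negative on all the points. Then $|\mathcal F|\le(s+2)\,|\partial\mathcal F|$.

*Proof.* Suppose that the points indexed by $S\in\mathcal F$ are affinely dependent. Then some $S'\subset S$ of size $s-1$ has the same affine hull, and $S$ is the set of all indices whose points lie in that hull. So $S'$ determines $S$, and there are at most $|\partial\mathcal F|$ such sets $S$.

The other members of $\mathcal F$ index simplex faces of the convex hull of the points. Distinct indices occurring in them name distinct vertices, since coinciding points belong to the same members of $\mathcal F$.

Take pyramids until the polytope has dimension $2s-1$. Then pull its vertices in turn (Ziegler 1995, Lecture 8). This makes the polytope simplicial and retains every proper face that was a simplex. The quoted inequality bounds the number of remaining members by $(s+1)|\partial\mathcal F|$. ∎

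**Theorem 9.** Let $q\,c(k)\ge N$ and $N\le r\le m$, and put

$$\varepsilon=\frac{N(N+2)}{r-N+1}.$$

There are a non-empty set $\mathcal P$ of plaintexts and a test such that, for every $(q,k)$-scheme in any fragment:

1. the test accepts every plaintext in $\mathcal P$ when given one of its own ciphertexts;
2. given any ciphertext, the test accepts at most a fraction $\varepsilon$ of $\mathcal P$.

Consequently, every such scheme has leakage at least $1-\varepsilon$. For 1CNF, the test runs in time polynomial in $r$, $N$ and the length of the ciphertext. For arbitrary bases, it does so with an NP oracle.

*Proof.* Since $c(k)\le2k-1$, we have $q(2k-1)\ge N$. We first choose $q'\le q$ and $k'\le k$ with

$$q'(2k'-1)\ge N\quad\text{and}\quad s:=q'k'\le N.$$

If $2k-1\ge N$, take $q'=1$ and $k'=\min(k,N)$. Otherwise take $k'=k$ and $q'=\lceil N/(2k-1)\rceil\ge2$. In the latter case,

$$N\ge(q'-1)(2k-1)+1=s+(q'-2)(k-1)\ge s.$$

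Fix $P\subseteq W$ of size $r$. Let $\mathcal P$ consist of the plaintexts whose first $q'$ entries are $k'$-element subsets of $P$ and whose other entries equal one fixed base. The test accepts if the first $q'$ entries are compatible. Proposition 1 gives item 1.

For item 2, fix a ciphertext. For $i\le q'$ and $\omega\in P\cap\mathit{Mod}(\mu_i)$, put

$$v_{(i,\omega)}=(h(\omega,E_i),\mathbf e_i)\in\mathbb R^{N+q'},$$

where $\mathbf e_i$ is the $i$-th unit vector. This is the usual Cayley embedding. The points lie in an affine space of dimension $N+q'-1\le2s-1$.

Consider a compatible tuple of $k'$-element sets, with witness $\gamma$ and vector $t$ of minimum values. The function $(x,y)\mapsto\gamma\cdot x-t\cdot y$ is non-negative on all the points. It vanishes exactly at the $s$ indices $(i,\omega)$ with $\omega\in K_i$. Let $\mathcal F$ be the family of these index sets. By Lemma 8,

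$$
\frac{|\mathcal F|}{|\mathcal P|}\le\frac{(s+2)\,q'\binom r{k'-1}\binom r{k'}^{q'-1}}{\binom r{k'}^{q'}}=\frac{s(s+2)}{r-k'+1}\le\varepsilon .
$$

For the leakage, draw two plaintexts independently and uniformly from $\mathcal P$, and encrypt the first. The second is accepted with probability at most $\varepsilon$, so the same holds for some fixed pair. If the second plaintext of that pair is encrypted instead, it is accepted with probability 1.

Finally, compatibility is the feasibility of a system of $O(q'r)$ linear equations and strict inequalities in $\gamma$ and $t$, which linear programming decides in polynomial time. The coefficients are computed from the distances $H(\omega,B)$ with $\omega\in P$. In 1CNF each distance is a count of falsified literals. In general it is found with an NP oracle. ∎

## Conclusion

For keys built from a counting distance and a regular aggregation function, we have determined how much knowledge a merging operator can hide. In every fragment containing 1CNF, a perfectly secret $(q,k)$-scheme exists if and only if $q\,c(k)<N$. The same inequality decides whether the leakage can be made arbitrarily small. Table 1 lists the resulting conditions.

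| Each of the $q$ hidden bases, over $n\ge2$ atoms, is | Perfect secrecy with $N\ge n$ atoms in total iff |
|---|---|
| complete | $N>q$ |
| consistent with at most $k$ models, $k<2^{n-1}$ | $N>q(2k-1)$ |
| consistent with at most $k$ models, $2^{n-1}\le k\le2^n-2$ | $N>q(2^n-2)$ |
| an arbitrary contingent base | $N>q(2^n-1)$ |

*Table 1: The thresholds, which are the same for 1CNF, 2CNF, Horn and full propositional logic.*

Without new atoms the transition is abrupt. A single base with at most $\lfloor n/2\rfloor$ models can be hidden perfectly, while allowing one more model forces leakage $1-O(n^2/2^n)$. For 1CNF, computational hardness does not help beyond the threshold. Taking $r=n^3$ in Theorem 9, for $n\ge10$, gives a polynomial-time test with error $O(1/n)$.

Some questions remain open. Theorem 6 makes no claim of efficiency, and we do not know the threshold for profiles of polynomial size. Our results do not cover keys that weight atoms differently, or schemes in which the new atoms take arbitrary values and are forgotten after merging. Finally, Lemma 2 uses conjunctions of many different lengths, so the capacity of profiles consisting only of complete bases is still to be determined.
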